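# Shortening the Horizon by Differentiable Relabeling: Constant Blending Has Optimal Worst-Case Relative Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Heuristic blending (HUBL) shortens the horizon of an offline RL problem from $H$ to $\tilde H$ by relabeling rewards and discounts. Its bias is bounded by a multiple of the behavior policy's suboptimality. We ask whether another relabeling can have a smaller multiple. We allow every relabeling that keeps the transitions and whose expected labels are differentiable in the mean rewards, even if it knows the dynamics and the behavior policy. For finite MDPs with full coverage, and for guarantees that hold from every start state, we determine the best worst-case multiple exactly. It is $H/\tilde H-1$ when suboptimality is averaged along the optimal policy, and $1-\tilde H/H$ when it is measured in the maximum norm. HUBL with a constant blending factor and the exact behavior value attains both. Our general lower bound uses many actions and small reward differences. For monotone reward-based rules with Bernoulli rewards, including HUBL's Sigmoid and Rank designs, we also obtain the maximum-norm bound with three states, two actions and reward differences that do not vanish.

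## 1 Introduction

Offline reinforcement learning (RL) methods based on value bootstrapping often become less reliable as the horizon grows. Geng et al. (2024) address this by editing the dataset. Their method, HUBL, adds part of a Monte-Carlo return to each reward, lowers the discount, and passes the result to an unmodified offline RL algorithm.

Their analysis splits the loss of the learned policy into a regret, which reflects how well the relabeled problem is solved, and a bias, which remains with unlimited data. With a constant blending factor $\lambda$, the behavior value $V^\mu$ as heuristic, and full coverage, their Theorem 2 gives

$$\text{Bias}\le \frac{\gamma\lambda}{1-\gamma}\,\mathbb E_{(s,a,s')\sim d^{\pi^*}}\big[V^*(s')-V^\mu(s')\big].\tag{1}$$

There seem to be many ways to improve on (1). HUBL itself lets $\lambda$ depend on the trajectory. One could also transform returns nonlinearly, use importance weights, or move reward between states. When time is part of the state, a linear rescaling of rewards even undoes a smaller positive discount entirely.

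In this work, we prove that no such change lowers the worst-case coefficient in (1) at a given horizon, provided the expected labels are differentiable in the mean rewards and the guarantee holds from every start state (Theorem 2). In the maximum norm, no such relabeling can promise to remove more than a fraction $\tilde H/H$ of the behavior policy's suboptimality. Both constants are exact.

The obstruction is not a lack of information. The relabeling may be designed for the hard environment, and each label may depend on the entire reward vector. We show instead that any useful relabeling has a limited total sensitivity to the rewards. In a graph with many actions and no short cycles, this sensitivity is spread too thinly to extend the solver's horizon.

We complement this with a three-state example for rules that inspect only the rewards of a trajectory and discount better trajectories more heavily (Theorem 3).

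## 2 Related Work

**RL with heuristics** Cheng et al. (2021) analyze heuristic blending online, and Geng et al. (2024) analyze it offline. With constant $\lambda$ and heuristic $V^\mu$, solving the blended MDP is the $\kappa$-greedy step of Efroni et al. (2018) with $\kappa=1-\lambda$. Their contraction factor $(1-\kappa)\gamma/(1-\kappa\gamma)$ equals $1-\tilde H/H$. These are the closest earlier results, and our upper bound follows from their arguments. They concern one form of relabeling. We are not aware of an earlier matching lower bound for general relabelings.

**Surrogate rewards** Potential-based shaping preserves optimal policies at a fixed discount (Ng et al., 1999). Tessler and Mannor (2020) show that finite-horizon problems admit time-dependent surrogate rewards that preserve optimality under a smaller discount. We quantify the loss that is unavoidable when states recur and the surrogate depends differentiably on the reward.

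**Limits of horizon reduction** Petrik and Scherrer (2008), Jiang et al. (2015) and Hu et al. (2022) study lowering the discount while keeping the reward. Nidadala and Guthi (2026) give counterexamples for learners restricted to short trajectory segments. Our relabelings can use long trajectories or the model itself.

**Proof techniques** We use the rescaling of transient MDPs from Veinott (1969), potential-based shaping, and the standard proof that free groups are residually finite. Graphs of large girth are a familiar source of locality lower bounds (Linial, 1992). Our double counting is a finite form of the mass-transport principle (Benjamini et al., 1999).

## 3 Background

### 3.1 Offline RL and Notation

An *environment* consists of finite state and action sets, a transition kernel $P$, and a behavior policy $\mu$. The discount is $\gamma\in(0,1)$, and $H=1/(1-\gamma)$. Mean rewards form a vector $r\in[0,1]^{\mathcal S\times\mathcal A}$. The data cover every state-action pair.

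Let $G=V^*-V^\mu\ge0$. We measure the behavior policy's suboptimality in two ways:

$$\Delta_*(s)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E^{\pi^*}[G(s_{t+1})\mid s_0=s],\qquad \Delta_\infty(s)=\|G\|_\infty .$$

The first is the expectation in (1) with start state $s$. All our statements hold for every choice of optimal policy $\pi^*$.

### 3.2 Dynamic Programming with Blended Heuristics

HUBL replaces the reward and discount of each transition by

$$\tilde r=r+\gamma\lambda h',\qquad\tilde\gamma=\gamma(1-\lambda),$$

where $h'$ is the heuristic at the next step. The algorithm uses the observed return-to-go for $h'$, while (1) assumes $h'=V^\mu(s')$. In the *Constant* design, $\lambda$ is fixed. In the *Sigmoid* and *Rank* designs, it is a multiple of, respectively, the sigmoid or the normalized rank of the trajectory's average return-to-go.

## 4 General Relabelings

### 4.1 Motivation

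With unlimited data, tabular dynamic programming averages the backup $\tilde r+\tilde\gamma V(s')$ over the tuples at each state-action pair. Its solution therefore depends only on the expected labels. We study these expectations as functions of $r$, regardless of how they are computed.

### 4.2 Definition

A *relabeling* for a given environment is a map from $r$ to new rewards $\tilde r(s,a)\in\mathbb R$ and discounts $\tilde\gamma(s,a,s')\ge0$. Transitions are unchanged. Its *horizon* at $r$, which we require to be finite, is

$$\sup_{\pi,s}\ \mathbb E^\pi\Big[\sum_{t\ge0}\prod_{j<t}\tilde\gamma(s_j,a_j,s_{j+1})\ \Big|\ s_0=s\Big],$$

where the supremum includes nonstationary policies. A constant discount $\beta$ has horizon $1/(1-\beta)$.

Write $\tilde V^\pi,\tilde V^*,\tilde Q^*$ for relabeled values, and let $\mathrm{Reg}(\pi)=\|\tilde V^*-\tilde V^\pi\|_\infty$. For $\Delta\in\{\Delta_*,\Delta_\infty\}$, a relabeling has *bias coefficient* $\rho$ if some $C<\infty$ satisfies

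$$V^*(s)-V^\pi(s)\le\rho\,\Delta(s)+C\,\mathrm{Reg}(\pi)\tag{2}$$

for all $r$, all $s$ and all stationary $\pi$. The constant $C$ may depend arbitrarily on the environment and the relabeling.

We call a relabeling *differentiable* if it is differentiable at the single point $r_0\equiv1/2$. The class includes the following.

- *Linear constructions.* The values of any fixed policy are linear in $r$. Blending or shaping with $V^\mu$ or $Q^\mu$, using any fixed state-dependent weights, is therefore differentiable.
- *Arbitrary functions of trajectories.* Let rewards be Bernoulli and trajectories have a fixed finite length. Compute each label by any function of the tuple's time, its trajectory, and a fixed number of other independent trajectories. There are finitely many outcomes, and each has probability polynomial in $r$. The law of the states and actions does not depend on $r$, so the expected labels are polynomials.
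- *HUBL's three designs, with Bernoulli rewards.* Constant and Sigmoid use one trajectory. The population rank is the expectation of a comparison with one independent trajectory. Since the labels are affine in $\lambda$, Rank has the expected labels of a two-trajectory rule.

## 5 Understanding the Limits of Relabeling

Fix a target horizon $\tilde H\in[1,H)$ and let $\beta=1-1/\tilde H$. The thresholds for $\Delta_*$ and $\Delta_\infty$ are

$$\rho_*=\frac H{\tilde H}-1=\frac{\gamma-\beta}{1-\gamma},\qquad \rho_\infty=1-\frac{\tilde H}H=\frac{\gamma-\beta}{1-\beta}.$$

When $\beta=\gamma(1-\lambda)$, the threshold $\rho_*$ is the coefficient in (1).

### 5.1 What Constant Blending Achieves

**Proposition 1** (essentially Efroni et al., 2018, and Geng et al., 2024). *In every environment, HUBL with heuristic $V^\mu$ and constant $\lambda=1-\beta/\gamma$ has horizon $\tilde H$. It has bias coefficient $\rho_*$ for $\Delta_*$ and $\rho_\infty$ for $\Delta_\infty$, with $C=H/\tilde H$.*

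We include the proof in Appendix A.

### 5.2 A Matching Lower Bound

**Theorem 2.** *Fix $\gamma$, $\tilde H$ and $\Delta\in\{\Delta_*,\Delta_\infty\}$. Let $\rho\ge0$ be smaller than the corresponding threshold. There is a finite environment, with deterministic transitions and a uniform behavior policy, in which every differentiable relabeling of horizon at most $\tilde H$ at $r_0$ satisfies at least one of the following.*

*(i) There are reward vectors arbitrarily close to $r_0$, each with a state $s$ at which every optimal policy $\pi$ of the relabeled MDP has $V^*(s)-V^\pi(s)>\rho\,\Delta(s)$.*

*(ii) Every stationary policy has $\mathrm{Reg}(\pi)=o(\|r-r_0\|_\infty)$ as $r\to r_0$.*

*In either case, the relabeling does not have bias coefficient $\rho$.*

In case (i), even an exact solver with favorable tie-breaking fails. In case (ii), the relabeling erases all differences between policies to first order.

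The proof, in Appendix B, linearizes the relabeling at $r_0$. If (i) fails, a sufficiently large immediate reward must be chosen regardless of the other rewards. This bounds the average total sensitivity of the labels by a multiple of the average response to an immediate reward. The multiple does not depend on the number of actions $K$.

We then place rewards along a random path and offer a competing immediate reward. In a graph without short cycles, the extra responses that could favor the path are diluted by a factor of order $K$. On average, a reward $t$ steps away thus receives relative weight at most $\beta^t$, up to a vanishing error. This is the weight that constant blending gives it.

The theorem has three consequences. First, the coefficient in (1) is optimal, including its constant. Second, varying the discount between states cannot improve the worst-case coefficient at a given horizon. Third, Sigmoid and Rank are subject to the bound at their *average* blending factor $\bar\lambda$ under $r_0$. Indeed, Bernoulli rewards at $r_0$ are independent of the states and actions, so every transition has expected discount $\gamma(1-\bar\lambda)$.

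**Remark** Some regularity assumption is necessary. The relabeling $\tilde r=Q^*$, $\tilde\gamma=0$ has horizon one and bias coefficient zero, because it has already solved the problem. Smooth uniform approximations of $Q^*$ have arbitrarily small absolute bias. A lower bound for all differentiable relabelings must therefore concern relative bias.

### 5.3 Trajectory-Dependent Blending at a Fixed Reward Scale

For HUBL's own designs, small reward differences are not needed. Consider trajectories of length $T$ with Bernoulli rewards $y=(y_0,\dots,y_{T-1})$. A *monotone reward-based rule* assigns a reward $R_t(y)$ and a discount $\Gamma_t(y)\in[0,\gamma]$ to step $t$, with $\Gamma_t$ nonincreasing in $y_t$. These functions may depend on the environment only through the law of $y$. Constant, Sigmoid and Rank are all such rules.

**Theorem 3.** *Suppose a monotone reward-based rule has average discount $\beta<\gamma$ when $y$ consists of independent fair bits. Let $\tilde H=1/(1-\beta)$. For every $\iota>0$, there is a three-state, two-action MDP with fully covering data, in which $y$ has that law and some policy $\pi$ satisfies*

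$$\mathrm{Reg}(\pi)\le\iota,\qquad \|V^*-V^\mu\|_\infty\le\frac H{2\tilde H}+\iota,\qquad \|V^*-V^\pi\|_\infty\ge\frac12\Big(\frac H{\tilde H}-1\Big)-\iota .$$

As $\iota\to0$, the ratio of the last two bounds tends to $\rho_\infty$. For HUBL, the lower bound on the absolute loss tends to $\gamma\bar\lambda/(2(1-\gamma))$. The proof is in Appendix C.

## 6 Conclusion

We determined the worst-case relative bias needed to shorten the horizon by one differentiable relabeling of rewards and discounts, for guarantees that hold from every state. Constant blending with the behavior value is optimal in both measures we considered. Within this class, better coefficients require additional assumptions on the task.

## References

I. Benjamini, R. Lyons, Y. Peres and O. Schramm. Group-invariant percolation on graphs. *Geometric and Functional Analysis*, 1999.

C.-A. Cheng, A. Kolobov and A. Swaminathan. Heuristic-guided reinforcement learning. *NeurIPS*, 2021.

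Y. Efroni, G. Dalal, B. Scherrer and S. Mannor. Beyond the one-step greedy approach in reinforcement learning. *ICML*, 2018.

S. Geng, A. Pacchiano, A. Kolobov and C.-A. Cheng. Improving offline RL by blending heuristics. *ICLR*, 2024.

H. Hu, Y. Yang, Q. Zhao and C. Zhang. On the role of discount factor in offline reinforcement learning. *ICML*, 2022.

N. Jiang, A. Kulesza, S. Singh and R. Lewis. The dependence of effective planning horizon on model accuracy. *AAMAS*, 2015.

N. Linial. Locality in distributed graph algorithms. *SIAM Journal on Computing*, 1992.

A. Ng, D. Harada and S. Russell. Policy invariance under reward transformations: Theory and application to reward shaping. *ICML*, 1999.

U. K. Nidadala and V. B. Guthi. Horizon reduction as information loss in offline reinforcement learning. arXiv:2601.00831, 2026.

M. Petrik and B. Scherrer. Biasing approximate dynamic programming with a lower discount factor. *NeurIPS*, 2008.

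C. Tessler and S. Mannor. Reward tweaking: Maximizing the total reward while planning for short horizons. arXiv:2002.03327, 2020.

A. F. Veinott. Discrete dynamic programming with sensitive discount optimality criteria. *Annals of Mathematical Statistics*, 1969.

## A Extended Results for Proposition 1

The relabeled values satisfy

$$\tilde V^\pi=r^\pi+(\gamma-\beta)P^\pi V^\mu+\beta P^\pi\tilde V^\pi.$$

Thus $\tilde V^\mu=V^\mu$, and so $\tilde V^\pi\ge V^\mu-\mathrm{Reg}(\pi)$. Subtracting from the original Bellman equation gives

$$V^\pi-\tilde V^\pi=(\gamma-\beta)(I-\gamma P^\pi)^{-1}P^\pi(\tilde V^\pi-V^\mu)\ge-\rho_*\mathrm{Reg}(\pi),$$

$$V^*-\tilde V^{\pi^*}=(\gamma-\beta)\sum_{t\ge0}\beta^t(P^{\pi^*})^{t+1}G\le\min\{\rho_*\Delta_*,\ \rho_\infty\Delta_\infty\}.$$

Combine these with $\tilde V^{\pi^*}-\tilde V^\pi\le\mathrm{Reg}(\pi)$ and $1+\rho_*=H/\tilde H$. ∎

## B Extended Results for Theorem 2

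### B.1 Construction and Notation

**Constants** We first choose $J,n,p_0,\dots,p_n,\Lambda$, depending only on $\gamma,\beta,\rho$ and the choice of $\Delta$. Write $W=\sum_{t=0}^n\gamma^tp_t$ and $\Lambda_0=\sum_{t=0}^n\beta^tp_t$, with $\beta^0=1$.

- For $\Delta_*$, take $J=2H(1+\rho)+1$, $n=1$ and $(p_0,p_1)=(0,1)$. Choose $\beta<\Lambda<\gamma-\rho(1-\gamma)$.
- For $\Delta_\infty$, take $J=(2H(1+\rho)+1)/(1-\rho)$ and $p_t=1$. Choose $n$ so that $(1-\rho)W>\tilde H$, and then choose $\tilde H<\Lambda<(1-\rho)W$.

These choices are possible because $\rho$ is below its threshold. In both cases $\Lambda>\Lambda_0$.

**Environment** Let $L\ge\max(n,2)$ and $K\ge2JH$ be integers, to be fixed in Section B.3. Let $X$ be the set of reduced words of length at most $4L$ in the letters $x_1^{\pm1},\dots,x_K^{\pm1}$. Right multiplication by $x_i$ is a partial injection of $X$. Extend it to a permutation, and let $\mathcal S$ be the finite group generated by these $K$ permutations, acting on the right.

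A word $u\in X$ sends the empty word to $u$, so no nonempty word in $X$ is the identity. Consequently,

$$\text{distinct reduced words of length at most }2L\text{ are distinct elements of }\mathcal S.\tag{3}$$

The states are the elements of $\mathcal S$, and action $i$ moves $s$ to $sx_i$. The behavior policy and the data's start state are uniform. We view a state-action pair as an edge $e$ from its tail $e^-$ to its head $e^+$. Every state has $K$ outgoing and $K$ incoming edges. Paths are directed, and $\mathbf 1_e$ is the indicator vector of $e$.

**Forced edges** Regard any $\delta\in\mathbb R^{\mathcal S\times\mathcal A}$ as a reward vector. We say that $\delta$ *forces* $e$ if every other edge $f$ leaving $s=e^-$ satisfies

$$V^*(s)-Q^*(f)>\rho\,\Delta(s).$$

This property is unchanged by adding a constant to $\delta$ or multiplying it by a positive number.

### B.2 Technical Lemmas

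The first lemma concerns only the original MDP.

**Lemma 4 (Two tests).** *For all sufficiently large $L$, uniformly in $K$, the following hold.*

*(a) If $\|\delta\|_\infty\le1$, then $\delta+J\mathbf 1_g$ forces $g$, for every edge $g$.*

*(b) If $e_0,\dots,e_n$ is a path and $f\ne e_0$ has the same tail as $e_0$, then $\sum_tp_t\mathbf 1_{e_t}+\Lambda\mathbf 1_f$ forces $e_0$.*

*Proof.* All rewards are bounded independently of $K$ and $L$. Hence steps after the first $L$ contribute $o(1)$ to any value and to $\Delta_*$, uniformly as $L\to\infty$.

(a) Let $s=g^-$. By (3), a path cannot return to $s$ within $2L$ steps. Thus $V^*(s)\ge J-H$, while $Q^*(f)\le H+o(1)$ for every other edge $f$ leaving $s$. Their difference is at least $J-2H-o(1)$.

Since $V^\mu\ge-H$, we have $G\le J+2H+o(1)$ everywhere. From a state reached at one of the times $1,\dots,L$ after $s$, the edge $g$ cannot be used in the next $L$ steps. There $G\le2H+o(1)$. Therefore

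$$\Delta_\infty\le J+2H+o(1),\qquad\Delta_*(s)\le2H+o(1).$$

For either choice of $\Delta$ and its $J$, the forcing inequality holds with margin at least $1-o(1)$.

(b) Write $s_t=e_t^-$. We have $V^*(s_0)\ge W$. By (3), a path of length $L$ that leaves $s_0$ by an edge other than $e_0$ collects at most $\Lambda$. Each such edge therefore loses at least $W-\Lambda-o(1)$.

The rewards are nonnegative, so $G\le V^*$. No path of length $L$ repeats an edge. Nor can it use both $f$ and some $e_t$. Using $f$ first would give two distinct paths of length at most $L$ from $s_0$ to $s_t$. Using $e_t$ first would give a closed path of length at most $n+L$. Both contradict (3).

In the $\Delta_\infty$ case, it follows that $\Delta_\infty\le\max(W,\Lambda)+o(1)=W+o(1)$. We chose $W-\Lambda>\rho W$.

In the $\Delta_*$ case, $V^*\le1+o(1)$ everywhere. By (3), $V^*=o(1)$ at every state reached from $s_0$ at times $2,\dots,L$. Hence $\Delta_*(s_0)\le1-\gamma+o(1)$. We chose $W-\Lambda=\gamma-\Lambda>\rho(1-\gamma)$. ∎

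For the rest of this subsection, take $L$ as in Lemma 4. Fix a differentiable relabeling of horizon at most $\tilde H$ at $r_0$ for which **alternative (i) fails**.

**Lemma 5 (Linearization).** *There are discounts $b(e)\in[0,\beta]$ and linear functionals $\ell(e;\cdot)$, with $\sum_{e:\,e^-=s}\ell(e;\cdot)=0$ for every $s$, that have the following properties. Define*

$$q(e;\delta)=\ell(e;\delta)+b(e)\,v(e^+;\delta),\qquad v(s;\delta)=\max_{e:\,e^-=s}q(e;\delta).$$

*If $\delta$ forces $e$, then $q(e;\delta)=v(e^-;\delta)$. If $\ell\equiv0$, then alternative (ii) holds.*

*Proof.* **Step 1: Rescaling.** At $r_0$, let $\psi(s)\in[1,\tilde H]$ be the supremum defining the horizon, with start state $s$. Then $\psi(e^-)\ge1+\tilde\gamma(e)\psi(e^+)$ at $r_0$. For every $r$, replace the labels by

$$\frac{\tilde r(e)}{\psi(e^-)}\qquad\text{and}\qquad\tilde\gamma(e)\frac{\psi(e^+)}{\psi(e^-)}.$$

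This divides all values at $s$ by the fixed number $\psi(s)$, so it affects neither (i) nor (ii). Let $b(e)$ be the new discount at $r_0$. It satisfies $b(e)\le1-1/\psi(e^-)\le\beta$.

**Step 2: All actions tie at $r_0$.** Suppose $\delta$ forces $e$. For small $\varepsilon>0$, the failure of (i) at $r_0+\varepsilon\delta$ gives an optimal relabeled policy that loses at most $\rho\Delta(e^-)$ at $e^-$. This policy must use $e$ with positive probability. Thus $e$ maximizes $\tilde Q^*$ at its tail.

By Lemma 4(a), $\mathbf 1_e$ forces $e$ for every edge $e$. Letting $\varepsilon\to0$ shows that every edge is a maximizer at $r_0$. All policies therefore have the same relabeled value $V_0$ at $r_0$.

**Step 3: Differentiation.** With derivatives taken at $r_0$, put

$$\ell(e;\delta)=D\tilde r(e)[\delta]+D\tilde\gamma(e)[\delta]\,V_0(e^+).$$

For each stationary $\pi$, the value $\tilde V^\pi$ solves a linear system that is invertible near $r_0$. It is therefore differentiable at $r_0$. Differentiating the system shows that its derivative $v^\pi(\cdot\,;\delta)$ is the value of $\pi$ under rewards $\ell(\cdot\,;\delta)$ and discounts $b$.

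Maximizing over the finitely many deterministic stationary policies gives, at $r_0+\varepsilon\delta$,

$$\tilde Q^*(e)=V_0(e^-)+\varepsilon\,q(e;\delta)+o(\varepsilon).$$

By Step 2, every forced edge maximizes $q$ at its tail.

**Step 4: Centering.** Let $\phi=v^\mu$, which is linear in $\delta$. Replace $\ell(e;\delta)$ by

$$\ell(e;\delta)+b(e)\phi(e^+;\delta)-\phi(e^-;\delta).$$

This subtracts $\phi$ from every $v^\pi$ and preserves maximizers. Since $\mu$ is uniform, the new $\ell$ sums to zero at each state. If the new $\ell$ vanishes, all stationary policies have the same value and derivative at $r_0$, which is (ii). ∎

After centering, $v\ge v^\mu=0$. Each $q(e;\cdot)$ is a maximum of linear functionals, so it is subadditive and positively homogeneous. Define

$$w(e)=q(e;\mathbf 1_e)=v(e^-;\mathbf 1_e)\ge0,\qquad M(e)=\sum_g|\ell(g;\mathbf 1_e)|.$$

Here $w(e)$ is the response to an immediate reward on $e$, and $M(e)$ is the total effect of that reward on all labels. Let $\bar w$ and $\bar M$ be their averages over edges.

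**Lemma 6 (Sensitivity bound).** $\bar M\le2J\tilde H\,\bar w$.

*Proof.* Let $Z(s)=\max_{\|\delta\|_\infty\le1}v(s;\delta)$, and let $\bar Z$ be its average over states. Fix $s$, a maximizing $\delta$, and a policy $\pi$ that is optimal for $\delta$ in the linearized MDP.

The functional $u=v^\pi(s;\cdot)$ is linear and is at most $Z(s)$ on the unit cube. Hence $\sum_e|u(\mathbf 1_e)|\le Z(s)$. For each edge $g$ leaving $s$, Lemmas 4(a) and 5 give

$$Z(s)+Ju(\mathbf 1_g)\le v(s;\delta+J\mathbf 1_g)=q(g;\delta+J\mathbf 1_g)\le q(g;\delta)+Jw(g).$$

Average over the $K$ choices of $g$. The terms $\ell(g;\delta)$ cancel, leaving

$$\Big(1-\frac JK\Big)Z(s)\le\frac1K\sum_{g:\,g^-=s}\big(\beta Z(g^+)+Jw(g)\big).$$

Now average over $s$. The head of a uniform edge is uniform, so $(1-\beta-J/K)\bar Z\le J\bar w$. Since $K\ge2J\tilde H$, we obtain $\bar Z\le2J\tilde H\bar w$.

Finally, $v\ge0$ implies $\ell(g;\delta)\le q(g;\delta)\le Z(g^-)$ on the unit cube. Thus $\sum_e|\ell(g;\mathbf 1_e)|\le Z(g^-)$. Summing over $g$ and exchanging the two sums gives $\bar M\le\bar Z$. ∎

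Draw a path $e_0,\dots,e_n$ from a uniform state $s_0$ using independent uniform actions. Draw $f$ uniformly from the other $K-1$ edges leaving $s_0$. Each of these edges is marginally uniform. Set

$$\zeta=\frac1{K-1}+\beta^L\tilde H.$$

**Lemma 7 (Dilution).** *For $0\le t\le n$,*

$$\mathbb E\,q(e_0;\mathbf 1_f)\le\zeta\bar M,\qquad \mathbb E\,q(f;-\mathbf 1_{e_t})\le\zeta\bar M,\qquad \mathbb E\,q(e_0;\mathbf 1_{e_t})\le\beta^t\bar w+\zeta\bar M .$$

*Proof.* For an edge $g$, the value $q(g;\delta)$ is the maximum, over infinite paths $\sigma_0=g,\sigma_1,\dots$, of

$$\sum_{j\ge0}B_j\,\ell(\sigma_j;\delta),\qquad B_j=\prod_{i<j}b(\sigma_i)\le\beta^j.\tag{4}$$

If $\delta=\pm\mathbf 1_e$, the terms with $j\ge L$ contribute at most $\beta^L\tilde HM(e)$. The first $L$ edges of the path are distinct.

Let $F(g)$ contain the first $L$ edges of every path starting with $g$. Then

$$q(g;\pm\mathbf 1_e)\le\sum_{g'\in F(g)}|\ell(g';\mathbf 1_e)|+\beta^L\tilde HM(e).$$

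By (3), the sets $F(g)$ are disjoint for distinct edges with a common tail. For fixed $e$, the average of this bound over any $K-1$ such edges is at most $\zeta M(e)$. Conditioning on $f$ and averaging over $e_0$ proves the first inequality. Conditioning on the path and averaging over $f$ proves the second.

The third inequality is immediate for $t=0$. Let $t\ge1$ and $s_t=e_t^-$. Let $F'$ contain $e_0,\dots,e_{t-1}$, together with the first $L$ edges of every path that starts with $e_0$ but not with the whole prefix $(e_0,\dots,e_{t-1})$.

If a path in (4) has this prefix, its terms from index $t$ onward sum to at most $B_t\,v(s_t;\mathbf 1_{e_t})\le\beta^tw(e_t)$. Otherwise, its first $L$ edges lie in $F'$. Hence

$$q(e_0;\mathbf 1_{e_t})\le\beta^tw(e_t)+\sum_{g\in F'}|\ell(g;\mathbf 1_{e_t})|+\beta^L\tilde HM(e_t).\tag{5}$$

Let $i$ be the action of $e_{t-1}$. For every $g\in F'$, we can reach $g^-$ from $s_t$ by walking at least one step backward along the path and then, possibly, forward along a different branch. This walk is a reduced word of length at most $t+L\le2L$ that begins with $x_i^{-1}$.

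By (3), for fixed $s_t$ and $g$, at most one value of $i$ permits $g\in F'$. Given $e_t$, the action $i$ is uniform. Thus $\Pr(g\in F'\mid e_t)\le1/K$ for every $g$. Taking expectations in (5) proves the claim. ∎

### B.3 Proof of Theorem 2

Choose $L$ and $K$ large enough that Lemma 4 applies and

$$2J\tilde H(2n+2+\Lambda)\,\zeta<\Lambda-\Lambda_0.\tag{6}$$

This fixes the environment independently of the relabeling.

Suppose (i) fails. Draw the path and $f$ as above, and let $\delta=\sum_tp_t\mathbf 1_{e_t}+\Lambda\mathbf 1_f$. Lemmas 4(b) and 5 give $q(f;\delta)\le q(e_0;\delta)$. Applying subadditivity twice,

$$\begin{aligned}\Lambda w(f)&\le q(f;\delta)+\sum_tp_t\,q(f;-\mathbf 1_{e_t})\\&\le\sum_tp_t\,q(e_0;\mathbf 1_{e_t})+\Lambda\,q(e_0;\mathbf 1_f)+\sum_tp_t\,q(f;-\mathbf 1_{e_t}).\end{aligned}$$

Take expectations, and apply Lemma 7 and then Lemma 6:

$$(\Lambda-\Lambda_0)\,\bar w\le(2n+2+\Lambda)\,\zeta\bar M\le2J\tilde H(2n+2+\Lambda)\,\zeta\,\bar w .$$

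By (6), $\bar w=0$. Lemma 6 gives $\bar M=0$, so $\ell\equiv0$ and (ii) holds.

It remains to rule out (2). Under (i), a policy with zero regret violates it. Under (ii), take $r=r_0+\varepsilon\mathbf 1_e$ and a fixed policy that avoids $e$. Since $\mathbf 1_e$ forces $e$, this policy's loss at $e^-$ exceeds $\rho\Delta(e^-)$ by at least $c\varepsilon$, for some $c>0$ independent of $\varepsilon$. Its regret is $o(\varepsilon)$, so no finite $C$ satisfies (2). ∎

## C Extended Results for Theorem 3

### C.1 Construction

Let $p=(1-\beta)/2$ and let $\eta>0$ be small. The states are $x,z_0,z_1$, and the actions are $+$ and $-$. Rewards are Bernoulli with mean $1/2+\delta(s,a)$.

| State, action | $\delta$ | Next state | Behavior probability |
|---|---|---|---|
| $x,+$ | $\beta/2$ | $z_0$ | $\eta/(1+\eta)$ |
| $x,-$ | $-\eta\beta/2$ | $z_1$ | $1/(1+\eta)$ |
| $z_0,\pm$ | $0$ | $x$ with probability $\eta$, otherwise $z_0$ | $1/2$ |
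| $z_1,\pm$ | $\pm p$ | $z_1$ | $1/2$ |

Trajectories start at $x,z_0,z_1$ with probabilities $\eta/2$, $1/2$ and $(1-\eta)/2$. At every state, the behavior average of $\delta$ is zero. Hence the rewards from any start state are independent fair bits, and $V^\mu\equiv H/2$. In particular, the functions $R_t$ and $\Gamma_t$ do not depend on $\eta$.

### C.2 Proof of Theorem 3

For a uniform time $t$ and independent fair bits $y$, define

$$a_i=\mathbb E[R_t(y)\mid y_t=i],\qquad b_i=\mathbb E[\Gamma_t(y)\mid y_t=i],\qquad i\in\{0,1\}.$$

Then $(b_0+b_1)/2=\beta$, and monotonicity gives $b_1\le b_0$.

Condition a data tuple on its state-action pair $(s,a)$, and let $\eta\to0$ with $T$ fixed. At every time, $x$ has probability $(1+o(1))\eta/2$ and each $z_i$ has probability $1/2+o(1)$. The tuple's time is therefore asymptotically uniform.

With probability tending to one, all earlier states are $z_0$ when $s\in\{x,z_0\}$, and all are $z_1$ when $s=z_1$. Actions at those states do not affect transitions, so the earlier rewards converge to independent fair bits. The later rewards are independent fair bits whatever the next state is.

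Thus the relabeled MDP converges to one with the transitions of the table at $\eta=0$, and with rewards and discounts

$$\frac{a_0+a_1}2+\delta(a_1-a_0),\qquad b(\delta)=\beta+\delta(b_1-b_0).$$

All discounts are at most $\gamma$, so both true and relabeled values converge. It suffices to find an optimal policy of the limiting relabeled MDP that has the claimed true loss at $\eta=0$.

Subtract $V_0=(a_0+a_1)/(2(1-\beta))$ from the relabeled values. The shifted optimal value $U$ has backup

$$c\,\delta+b(\delta)U(s'),\qquad c=a_1-a_0+(b_1-b_0)V_0.$$

We have $U(z_0)=0$. Always playing $\pm$ at $z_1$ has shifted value $\pm cp/(1-b(\pm p))$.

*Case I: $c\le0$.* Action $-$ is optimal at $z_1$ in the relabeled MDP. Its true loss is $2pH=H/\tilde H$.

*Case II: $c>0$.* Since $b(p)\le\beta$, we have $U(z_1)\le cp/(1-\beta)=c/2$. At $x$, action $+$ has shifted value $c\beta/2$, and action $-$ has shifted value $\beta U(z_1)\le c\beta/2$. So $+$ is optimal in the relabeled MDP. Its true loss is

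$$\gamma pH-\frac\beta2=\frac12\Big(\frac H{\tilde H}-1\Big).$$

In both cases, $\|V^*-V^\mu\|_\infty=pH=H/(2\tilde H)$ at $\eta=0$. A sufficiently small positive $\eta$ gives all three inequalities. ∎

## D Limitations and Future Work

Our results concern worst-case bias under expected labels. They do not bound finite-sample regret, and they do not exclude gains from trajectory-dependent blending on particular tasks.

Theorem 2 uses a very large environment and a guarantee that holds from every start state. It does not cover a relabeling tailored to one known start state. It also measures variable discounts by their worst-case horizon. We have not determined the optimal coefficient under a budget on the average discount for general relabelings, or for a fixed number of actions.

Finally, we consider one relabeling followed by one solve. Methods that rewrite next states, or that alternate relabeling with optimization, fall outside our lower bounds.
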